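\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{{\rm E}}
\newcommand{\J}{\mathcal J}

\begin{document}

\title{On matched moments and Fisher information bounds for log-concave targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the Shimizu and Ley--Swan inequalities can be improved for densities whose first $k$ moments are those of a log-concave target on the line. The answer is given by the \emph{Christoffel function} $\lambda_n$ of the target, with $n=\lfloor k/2\rfloor$. For the Gaussian when $k\ge1$, and for the density proportional to $e^{-x^4/12}$ when $k\ge5$, the best constant bounding the difference of densities at $x$ by the square root of the Fisher information distance is exactly $\frac12\sqrt{\lambda_n(x)}$. For every log-concave target of variance one and every $k$, the best constants for the uniform and $L^1$ distances equal $\sqrt{\sup\lambda_n}$ and $\sup\lambda_n$, up to universal factors.
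\end{abstract}

\section{Foreword}

Shimizu \cite{S75} showed that the Fisher information distance from a standardized density to the Gaussian controls both the $L^1$ and the uniform distance (see also \cite{JB04}). Ley and Swan \cite{LS11,LS13} derived such bounds from Stein's method and extended them to other targets. Their argument does not use the standardization. One may therefore ask how much their constants can be lowered when two, or more generally $k$, moments are matched. We answer this question for log-concave targets on the line, up to universal factors in general, and with an exact pointwise constant when the target has full support and a polynomial score and $k$ is large enough.

\section{Results}

Throughout, the target is a probability density $p$ which equals $e^{-V}$ on an open interval $S=(a,b)$, $-\infty\le a<b\le\infty$, and vanishes elsewhere. The function $V:S\to\R$ is convex and $V'$ is its right derivative. We write $\E_p[l]=\int lp$ and denote by $\mathcal P_n$ the real polynomials of degree at most $n$. A nonzero polynomial is \emph{real-rooted} if it has no zero outside $\R$. We fix an integer $k\ge0$ and put $n=\lfloor k/2\rfloor$.

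\begin{definition}
For a probability density $q$ on $S$ which is positive and locally absolutely continuous, set
$$r=\frac{p'}{p}-\frac{q'}{q}\quad\text{a.e. on }S,\qquad \J(p,q)=\E_q[r^2].$$
Let $\mathcal Q_k(p)$ consist of all such $q\ne p$ with $\J(p,q)<\infty$ whose moments up to order $k$ exist and equal those of $p$. The \emph{best constants} are
$$\kappa_1(p,k)=\sup_{q\in\mathcal Q_k(p)}\frac{\int|p-q|}{\sqrt{\J(p,q)}},\qquad
\kappa(p,k;x)=\sup_{q\in\mathcal Q_k(p)}\frac{|p(x)-q(x)|}{\sqrt{\J(p,q)}}$$
for $x\in S$, and $\kappa_2(p,k)=\sup_{x\in S}\kappa(p,k;x)$.
\end{definition}

The quantity $\J$ is the generalized Fisher information distance of \cite{LS11}. It has no boundary terms here because $S$ is open.

\begin{definition}
Let $P_0,P_1,\dots$ be the orthonormal polynomials of $p$. The \emph{Christoffel function} of $p$ and its supremum are
$$\lambda_n(x)=\Big(\sum_{j=0}^nP_j(x)^2\Big)^{-1},\qquad\Lambda_n=\sup_{x\in\R}\lambda_n(x)\le1.$$
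\end{definition}

We shall use three classical facts. The first two are in \cite[Chapter III]{Sz}, and the third is in \cite[Chapter 2]{A65} and \cite{LB00}.

\begin{enumerate}[(F1)]
\item We have $\lambda_n(x)=\min\{\E_p[R^2]:R\in\mathcal P_n,\ R(x)=1\}$. The minimizer $R_x$ is real-rooted, with simple zeros.

\item (Gauss quadrature.) The zeros $x_0<\dots<x_n$ of $P_{n+1}$, called the \emph{Gauss nodes}, lie in $S$. The probability measure $\nu_n=\sum_j\lambda_n(x_j)\delta_{x_j}$ has the first $2n+1$ moments of $p$, and $R_{x_j}(x_i)=0$ for $i\ne j$.

\item (Chebyshev--Markov--Stieltjes.) If two probability measures $\mu,\tilde\mu$ on $\R$ have the first $2n$ moments of $p$, their distribution functions differ by at most $\lambda_n(x)$ at each $x$. Hence $|\mu(I)-\tilde\mu(I)|\le\lambda_n(s)+\lambda_n(t)$ for an interval $I$ with endpoints $s,t$, where an infinite endpoint contributes $0$.
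\end{enumerate}

\begin{example}\label{ex:chr}
We record the value of $\lambda_n$ at the mean for several targets. The sign $\asymp$ means that, for $n\ge2$, the ratio stays between two positive constants depending on the target.
\begin{enumerate}
\item For the standard Gaussian $\phi$ we have $P_j=H_j/\sqrt{j!}$, with $H_j$ the monic Hermite polynomials, so $P_{2j}(0)^2=\binom{2j}{j}4^{-j}$. Summing gives
$$\lambda_n(0)=\prod_{j=1}^{\lfloor n/2\rfloor}\frac{2j}{2j+1}.$$

\item For the rate-one exponential, the $P_j$ are the Laguerre polynomials up to sign. Fej\'er's formula \cite[Theorem 8.22.1]{Sz} gives $P_j(1)^2=\frac{e}{\pi\sqrt j}\cos^2(2\sqrt j-\frac\pi4)+O(1/j)$. Hence $\lambda_n(1)\asymp n^{-1/2}$.

\item For $p$ proportional to $e^{-t|x|^\beta}$, with $t>0$ and $\beta>1$, we have $\lambda_n(0)\asymp n^{1/\beta-1}$ by \cite[Theorem 1.1]{LL92}.

\item For the centered semicircle law $P_{2j}(0)^2=1$, and for the centered uniform law $P_{2j}(0)^2=(4j+1)\binom{2j}{j}^216^{-j}$. In both cases $\lambda_n(0)\asymp1/n$.

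\item For $p(x)=1/(2\cosh(\pi x/2))$ we have $\sum_jP_j(0)s^j=(1+s^2)^{-1/2}$, see \cite{BK25}. Hence $\lambda_n(0)\asymp1/\log n$. By (F1) the same holds for the Laplace density, which after scaling is comparable to this one.
\end{enumerate}
\end{example}

The uniform bound of \cite{LS11} comes from the Stein equation $(fp)'/p=\delta_x-p(x)$. When moments are matched, the constant $p(x)$ may be replaced by a polynomial. Our first result shows that this polynomial can be chosen so that $f$ is dominated by any prescribed polynomial $R$ with real simple zeros and $R(x)=1$.

\begin{theorem}[Polynomial magic factors]\label{th:magic}
Let $p$ be log-concave and $x\in S$. Let $R\in\mathcal P_n$ be real-rooted with simple zeros and $R(x)=1$. Then there are $U\in\mathcal P_n$, $\alpha\in[0,1]$ and a continuous function $D:S\setminus\{x\}\to[\alpha-1,\alpha]$ such that $f=DR$ solves $(fp)'/p=\delta_x-U$ on $S$, and
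\begin{equation}\label{eq:id}
q(x)-p(x)=\E_q[DRr]\qquad\text{for all }q\in\mathcal Q_k(p).
\end{equation}
Consequently, for every real-rooted $R\in\mathcal P_n$ with $R(x)=1$ and every $q\in\mathcal Q_k(p)$,
\begin{equation}\label{eq:key}
|q(x)-p(x)|\le\E_q|Rr|.
\end{equation}
\end{theorem}

\begin{proof}
We first find $U$, of degree at most $\deg R$, such that
$$F(y)=p(x)\mathbb I_{\{y>x\}}-\int_a^yUp$$
tends to $0$ at $a$ and $b$, and $D=F/(Rp)$ has the stated range.

For this purpose we may assume that all zeros of $R$ lie in $S$. Otherwise write $R=LR_0$, where $L(x)=1$ and $L$ collects the zeros outside $S$. Then $Lp$ is a multiple of a log-concave density on $S$. If $U_0$ works for $(Lp,R_0)$, then $U=LU_0$ works for $(p,R)$, with the same $F$ and $D$.

Let $z_1<\dots<z_m$ be the zeros of $R$, and put $z_0=a$, $z_{m+1}=b$ and $I_j=(z_j,z_{j+1})$. There is a unique $U\in\mathcal P_m$ with
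$$\int_{I_j}Up=p(x)\mathbb I_{\{x\in I_j\}},\qquad 0\le j\le m,$$
because a solution of the homogeneous system has $m+1$ zeros. Then $F$ vanishes at $z_1,\dots,z_m$ and tends to $0$ at $a$ and $b$. So $D$ extends continuously to $S\setminus\{x\}$, with
$$D(z_j)=-\frac{U(z_j)}{R'(z_j)},\qquad D(x^+)-D(x^-)=1.$$

We bound $D$ by a maximum principle. Put
$$M=\max\{0,D(x^+),D(z_1),\dots,D(z_m)\},\qquad u=(M-D)|R|p.$$
Since $u={\rm sgn}(R)(MRp-F)$, we have $u'=|R|p\,\Psi$ almost everywhere, where
\begin{equation}\label{eq:psi}
\Psi(y)=\frac{MR'(y)+U(y)}{R(y)}-MV'(y)=c_0+\sum_{j=1}^m\frac{M-D(z_j)}{y-z_j}-MV'(y)
\end{equation}
for a constant $c_0$. On each component of $S\setminus\{x,z_1,\dots,z_m\}$ the function $\Psi$ is nonincreasing, so $u$ is first nondecreasing and then nonincreasing. The lower limits of $u$ at both ends of the component are nonnegative. Indeed $u(z_j)=0$ and $u(x^\pm)\ge0$, while near $a$ and $b$ we use $u\ge-|F|$. Therefore $u\ge0$, which means that $D\le M$.

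We claim that $M=D(x^+)$. Suppose that $M>D(x^+)$, so that also $M>D(x^-)$. There are two cases.

Assume first that $D(z_j)=M$ for some $1\le j\le m$, and choose such a zero closest to $x$. Say $z_j>x$, the other case being symmetric, and let $s=\max(x,z_{j-1})$. The pole at $z_j$ is absent from \eqref{eq:psi}, so $\Psi$ is nonincreasing on the whole of $(s,z_{j+1})$. As $D(s^+)<M$, the function $u$ is positive just to the right of $s$, and it vanishes at $z_j$. Thus $\Psi$ is negative somewhere in $(s,z_j)$, hence everywhere in $(z_j,z_{j+1})$. This makes $u$ negative on the latter interval, a contradiction.

In the remaining case $M=0$, and $D$ is negative at $x^\pm$ and at every zero of $R$. Then $u=|F|$ tends to $0$ at $a$ and $b$, and is positive somewhere in each of the two outermost components. So $\Psi$ takes a negative value to the right of all the zeros, which forces $c_0<0$. It also takes a positive value to the left of all the zeros, which forces $c_0>0$. This proves the claim.

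With $\alpha=D(x^+)$ we have shown that $D\le\alpha$ and $\alpha\ge0$. Reflecting $p$, $R$ and $x$ about the origin replaces $D(y)$ by $-D(-y)$. Hence also $D\ge D(x^-)=\alpha-1$ and $\alpha-1\le0$.

Now let $q\in\mathcal Q_k(p)$ and $g=q/p-1$, so that $g'p=-rq$. The function $(1+|y|)^n|r|q$ is integrable by the Cauchy--Schwarz inequality, and so is $Fg'=-DRrq$. Near $b$ the polynomial $U$ has constant sign, so $|F|$ decreases to $0$. For $y_0<y$ near $b$ this gives
$$|F(y)g(y)|\le|F(y)g(y_0)|+\int_{y_0}^b|Fg'|.$$
Letting $y\to b$ and then $y_0\to b$ shows that $Fg\to0$ at $b$. The same holds at $a$. Integrating by parts on $(a,x)$ and on $(x,b)$, we get
$$-\E_q[DRr]=\int_SFg'=-p(x)g(x)+\int_SU(q-p)=p(x)-q(x).$$
This is \eqref{eq:id}. It implies \eqref{eq:key} when the zeros are simple, as $|D|\le1$. For multiple zeros, perturb them and use dominated convergence.
\end{proof}

For $R=1$, identity \eqref{eq:id} is Theorem 2.3 of \cite{LS11} with a Dirac test function. Interpolation at the zeros of a polynomial is the device of Markov and Stieltjes behind (F3). Taking $R=R_x$ now gives a counterpart of (F3) for densities.

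\begin{theorem}[Pointwise constants]\label{th:point}
Let $p$ be log-concave, $k\ge0$, $n=\lfloor k/2\rfloor$ and $x\in S$.
\begin{enumerate}[(1)]
\item We have $\kappa(p,k;x)\le\sqrt{\lambda_n(x)}$.
\item If $S=\R$, or if $x$ is a Gauss node, then $\kappa(p,k;x)\ge\frac12\sqrt{\lambda_n(x)}$.
\item If $S=\R$, $V'$ is a polynomial of degree $d$ and $k\ge2d-1$, then
$$\kappa(p,k;x)=\tfrac12\sqrt{\lambda_n(x)}.$$
\item For any $S$ we have $\sqrt{\Lambda_n/8}\le\kappa_2(p,k)\le\sqrt{\Lambda_n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (1), apply the Cauchy--Schwarz inequality to \eqref{eq:key} with $R=R_x$, and use $\E_q[R_x^2]=\E_p[R_x^2]=\lambda_n(x)$.

For (2), let $\nu=\sum_zm_z\delta_z$ be a finitely supported probability measure on $S$ with the first $k$ moments of $p$ and with $m_x>0$. We show that
\begin{equation}\label{eq:spike}
\kappa(p,k;x)\ge\tfrac12\sqrt{m_x}.
\end{equation}
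For smooth $w\ge0$ put $\mathcal I(w)=\int_{\{w>0\}}(w')^2p/w$. This functional is positively homogeneous and subadditive, and $\J(p,wp)=\mathcal I(w)$ when $wp$ is a positive density on $S$. Choose $\psi_0,\dots,\psi_k\in C_c^\infty(S)$ with $\int y^i\psi_j(y)p(y)dy=\mathbb I_{\{i=j\}}$ for $0\le i,j\le k$, which is possible since the monomials are linearly independent. Take an even $\chi\in C_c^\infty(\R)$ with $\int\chi^2=1$ and $\chi(0)\neq0$. Let $w_{z,\eta}$ be the multiple of $y\mapsto\chi((y-z)/\eta)^2$ with $\E_p[w_{z,\eta}]=1$. For $0<\varepsilon<1$ and $0<\eta\le\eta_0$ define $q=wp$, where
\begin{equation}\label{eq:constr}
w=\varepsilon+\sum_{j=0}^kc_j\psi_j+(1-\varepsilon)\Big(m_xw_{x,\eta}+\sum_{z\ne x}m_zw_{z,\eta_0}\Big)
\end{equation}
and the $c_j$ are chosen so that the moments of $q$ of orders $0,\dots,k$ are those of $p$.

As $\eta_0\to0$ the $c_j$ tend to $0$, uniformly in $\eta\le\eta_0$. Fix $\eta_0$ so small that $|\sum c_j\psi_j|\le\varepsilon/2$ for all such $\eta$. Now let $\eta\to0$. Only the term $w_{x,\eta}$ makes an unbounded contribution to $q(x)$ or to $\mathcal I(w)$. Thus $q\in\mathcal Q_k(p)$ for small $\eta$, and
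$$q(x)-p(x)\sim\frac{(1-\varepsilon)m_x\chi(0)^2}{\eta},\qquad
\J(p,q)\le(1+o(1))\frac{4(1-\varepsilon)m_x\|\chi'\|_2^2}{\eta^2}.$$
Hence $\kappa(p,k;x)\ge\sqrt{(1-\varepsilon)m_x}\,\chi(0)^2/(2\|\chi'\|_2)$. Letting $\varepsilon\to0$, and letting $\chi$ tend to $e^{-|y|}$ in $H^1(\R)$, we obtain \eqref{eq:spike}.

If $x$ is a Gauss node we take $\nu=\nu_n$. For an arbitrary $x\in\R$, let $0<\beta<\lambda_n(x)$ and $\ell(T)=\E_p[T]-\beta T(x)$. By (F1), $\langle T_1,T_2\rangle=\ell(T_1T_2)$ is an inner product on $\mathcal P_n$. Define a symmetric operator $A$ on $\mathcal P_n$ by $\langle AT_1,T_2\rangle=\ell(yT_1T_2)$. Then $A^j1=y^j$ for $j\le n$, so $\langle A^j1,1\rangle=\ell(y^j)$ for $j\le2n+1$. Let $\mu$ be the spectral measure of $A$ at the vector $1$. Then
\begin{equation}\label{eq:atom}
\nu=\mu+\beta\delta_x
\end{equation}
is a finitely supported probability measure on $\R$ with the first $2n+1$ moments of $p$. When $S=\R$ we apply \eqref{eq:spike} to it and let $\beta\to\lambda_n(x)$.

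For (3), let $R=R_x$ and $q\in\mathcal Q_k(p)$. The condition on $k$ means that $n+d\le k$. So $Rq$ and its derivative $(R'-V'R)q-Rrq$ are integrable, and the derivative has integral zero. Therefore
$$\E_q[Rr]=\E_q[R'-V'R]=\E_p[R'-V'R]=0.$$
We may thus replace $D$ in \eqref{eq:id} by $D-\alpha+\frac12$, whose modulus is at most $\frac12$. The Cauchy--Schwarz inequality gives $\kappa(p,k;x)\le\frac12\sqrt{\lambda_n(x)}$, and (2) gives equality.

For (4), note that a point $x\in\R$ which is not a Gauss node lies in an open interval $I$ with $\nu_n(I)=0$ whose finite endpoints are Gauss nodes. Comparing \eqref{eq:atom} with $\nu_n$ by (F3) yields $\beta\le2\max_j\lambda_n(x_j)$. Hence $\Lambda_n\le2\max_j\lambda_n(x_j)$, and (4) follows from (1) and (2).
\end{proof}

The profile $e^{-|y|}$ used above is the familiar extremal of Sz.-Nagy's inequality $\|\chi\|_\infty^2\le\|\chi\|_2\|\chi'\|_2$, see \cite{N41}.

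\begin{remark}
Log-concavity cannot simply be dropped. Let $p$ be the arcsine density on $(0,1)$ and $q(y)=p(y)(1+\frac12T_{k+1}(2y-1))$, with $T_{k+1}$ the Chebyshev polynomial. Then $k$ moments are matched and $\J(p,q)$ is finite, but $p-q$ is unbounded.
\end{remark}

We turn to the $L^1$ distance. Its constant is of the order of the square of the uniform one, so it cannot be found by integrating Theorem \ref{th:point}. We return instead to \eqref{eq:key}, with polynomials which are better localized than $R_x$.

\begin{theorem}[The $L^1$ constant]\label{th:L1}
There are universal constants $0<c<C<\infty$ with the following property. For every log-concave $p$, with mean $\bar x$ and variance $\sigma^2$, and every $k\ge0$, with $n=\lfloor k/2\rfloor$,
$$c\,\sigma\Lambda_n\le\kappa_1(p,k)\le C\sigma\Lambda_n\qquad\text{and}\qquad\lambda_n(\bar x)\le\Lambda_n\le C\lambda_n(\bar x).$$
In particular $\kappa_1(p,k)$ equals $\sigma\kappa_2(p,k)^2$ up to universal factors.
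\end{theorem}

\begin{proof}
By an affine change of variable we may take $\bar x=0$ and $\sigma=1$. Put $h=\lambda_n(0)\le1$. It is enough to prove that $\Lambda_n\le Ch$ and $ch\le\kappa_1(p,k)\le Ch$. Here and below, $c$ and $C$ are positive universal constants which may change at each occurrence.

\emph{Preliminary estimates.} By standard bounds on isotropic log-concave densities (see \cite[Section 5]{LV07}), there is a universal $\rho\in(0,1)$ such that
$$p\ge c\ \text{ on }[-4\rho,4\rho],\qquad p(y)\le Ce^{-c|y|}\ \text{ on }\R.$$
For $0<\theta\le\frac12$ and $|t|\le2\rho$, log-concavity gives
\begin{equation}\label{eq:contr}
p(\theta y+t)\ge p(y)^\theta\,p\Big(\frac t{1-\theta}\Big)^{1-\theta}\ge c\sqrt{p(y)}\ge c(1+y^2)^3p(y).
\end{equation}
Hence, for every measurable $G\ge0$,
\begin{equation}\label{eq:transfer}
\E_p[(1+X^2)^3G(\theta X+t)]\le C\theta^{-1}\E_p[G].
\end{equation}

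Let $x,x'\in[-\rho,\rho]$. Using the polynomial $y\mapsto R_{x'}(x'+(y-x)/2)$ in (F1), we deduce from \eqref{eq:transfer} that $\lambda_n(x)\le C\lambda_n(x')$. Therefore
\begin{equation}\label{eq:bulk}
ch\le\lambda_n\le Ch\quad\text{on }[-\rho,\rho].
\end{equation}
By (F1), each $W\in\mathcal P_n$ then satisfies $W^2\le Ch^{-1}\E_p[W^2]$ on $[-\rho,\rho]$. So if $|z|\le\rho/2$ and $c$ is small enough, the interval $[z-ch,z+ch]$ contributes at most half of $\E_p[W^2]$. It follows that
\begin{equation}\label{eq:unc}
\E_p[(X-z)^2W(X)^2]\ge ch^2\,\E_p[W^2],\qquad W\in\mathcal P_n,\ |z|\le\rho/2.
\end{equation}

\emph{The upper bounds.} Suppose first that $h\le h_0$, where $h_0$ is a sufficiently small universal constant. By (F3) and \eqref{eq:bulk}, a subinterval of $[-\rho,\rho]$ containing no Gauss node has $p$-measure at most $Ch$, hence length at most $Ch$. We can thus find five Gauss nodes $\xi_0<\dots<\xi_4$ in $[0,Ch]\subset[0,\rho/2]$. Define
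$$W_0=R_{\xi_0},\qquad W_i(y)=\frac{\xi_0-\xi_i}{y-\xi_i}\,W_{i-1}(y),\quad1\le i\le4.$$
By (F1) and (F2) these are real-rooted polynomials, with $W_i\in\mathcal P_{n-i}$ and $W_i(\xi_0)=1$. We have $\E_p[W_0^2]\le Ch$ and, by \eqref{eq:unc},
$$ch^2\,\E_p[W_i^2]\le\E_p[(X-\xi_i)^2W_i(X)^2]\le Ch^2\,\E_p[W_{i-1}^2].$$
Using this for $i=1,\dots,4$, together with $\xi_4-\xi_0\le Ch$, we get
\begin{equation}\label{eq:loc}
\E_p\Big[\Big(1+\frac{(X-\xi_0)^2}{h^2}\Big)W_4(X)^2\Big]\le Ch.
\end{equation}

We now move this polynomial to an arbitrary $x\in\R$. Set $\theta=\rho/(2\sqrt{1+x^2})$ and
$$T(y)=W_4\big(\xi_0+\theta(y-x)\big)\Big(\frac{1+xy}{1+x^2}\Big)^3.$$
Then $T\in\mathcal P_{n-1}$ is real-rooted and $T(x)=1$. Since $(1+xy)^2\le(1+x^2)(1+y^2)$ and $|\xi_0-\theta x|\le\rho$, the bounds \eqref{eq:transfer} and \eqref{eq:loc} yield
$$\E_p\Big[\Big(1+\frac{(X-x)^2}{h^2}\Big)T(X)^2\Big]\le\frac{Ch}{\theta^3(1+x^2)^3}\le\frac{Ch}{(1+x^2)^{3/2}}.$$
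By (F1) this already proves $\Lambda_n\le Ch$. Moreover, the polynomial inside the expectation has degree at most $2n$, so its expectation under any $q\in\mathcal Q_k(p)$ is the same. For $x\in S$, \eqref{eq:key} and the Cauchy--Schwarz inequality give
$$(1+x^2)^{3/2}\,|q(x)-p(x)|^2\le Ch\,\E_q\Big[\frac{r(X)^2}{1+(X-x)^2/h^2}\Big].$$
Integrating in $x$, we obtain
$$\int(1+x^2)^{3/2}|q(x)-p(x)|^2dx\le Ch^2\J(p,q).$$
A last application of the Cauchy--Schwarz inequality shows that $\kappa_1(p,k)\le Ch$.

If $h>h_0$, then $\Lambda_n\le1\le Ch$, and we only need $\kappa_1(p,k)\le C$. This follows as in \cite{GLWY09}. The Poincar\'e constant of a log-concave law of variance one is at most $12$ (see \cite{B99}), so with $f=\sqrt{q/p}$,
$$\Big(\int|p-q|\Big)^2\le\E_p[(f-1)^2]\,\E_p[(f+1)^2]=4\,{\rm Var}_p(f)\le12\,\J(p,q).$$

\emph{The lower bound.} Fix once and for all a smooth $\chi$ supported in $[-1,1]$ with $\int\chi^2=1$. Let $X\sim p$, $Z\sim\nu_n$ and $N$ be independent, where $N$ has density $y\mapsto\chi(y)^2$. Put $\eta=\varepsilon h$, with a universal $\varepsilon\in(0,\rho/4]$ chosen below. Let $u$ and $v$ be the smooth densities of $Z/2+\eta N$ and $X/2+\eta N$. By (F2) they have the same first $k$ moments. By \eqref{eq:contr} they vanish outside $S$, and
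$$v(y)=2\,\E[p(2y-2\eta N)]\le Cp(y).$$
Choose a universal $\gamma>0$ with $2\gamma v\le p$, and set
$$q=p+\gamma(u-v).$$
This density has the first $k$ moments of $p$, and $q\ge p/2+\gamma u\ge\gamma(u+v)$.

On $B=[-\rho/4,\rho/4]$ we have $v\ge c$. A point $y\in B$ with $u(y)>0$ lies within $\eta$ of $x_j/2$ for some Gauss node $x_j\in[-\rho,\rho]$. There are at most $C/h$ such nodes, by \eqref{eq:bulk} and because $\nu_n$ has mass one. So $B\cap\{u>0\}$ has length at most $C\varepsilon$. We fix $\varepsilon$ so that this is at most half the length of $B$. Then
\begin{equation}\label{eq:far}
\int|p-q|\ge\gamma\int_{B\cap\{u=0\}}v\ge c.
\end{equation}

Next, $-rq=q'+V'q=\gamma(u'-v'+V'(u-v))$, so that
\begin{equation}\label{eq:J}
\J(p,q)\le3\gamma\Big(\int\frac{(u')^2}u+\int\frac{(v')^2}v+\int_S(V')^2(u+v)\Big).
\end{equation}
Convolution does not increase Fisher information, so the first two integrals are at most $C\eta^{-2}$.

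It remains to bound the third. Let $Y$ have density $u$ or $v$. As $V$ is convex and $|V|\le C$ on $[-4\rho,4\rho]$, we have $|V'|\le C$ on $[-2\rho,2\rho]$. Take $y_0\in S$ with $y_0\ge2\rho$ and $s=V'(y_0)/2>0$. Convexity gives $e^{s(y-y_0)}p(y)\le\sqrt{p(y_0)p(y)}$, whence
$$\E[e^{s(Z-y_0)}]\le\E[e^{s(X-y_0)}]\le C.$$
The first inequality follows from (F2): the polynomial in $\mathcal P_{2n+1}$ interpolating $e^{sy}$ and its derivative at the Gauss nodes lies below $e^{sy}$, whose derivative of order $2n+2$ is positive. If $Y\ge y_0$, then the corresponding variable $Z$ or $X$ is at least $2y_0-2\eta\ge y_0+\rho$. Therefore
$${\rm P}(Y\ge y_0)\le Ce^{-\rho V'(y_0)/2}.$$
Since $V'$ is nondecreasing and right-continuous, this gives ${\rm P}(V'(Y)\ge\tau)\le Ce^{-\rho\tau/2}$ for all $\tau>C$. By reflection the same holds for $-V'(Y)$, so $\E[V'(Y)^2]\le C$.

Thus \eqref{eq:J} gives $\J(p,q)\le Ch^{-2}$. With \eqref{eq:far} this proves $\kappa_1(p,k)\ge ch$. The last assertion of the theorem follows from Theorem \ref{th:point}(4).
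\end{proof}

The idea of smoothing a Gauss quadrature to obtain a density with matched moments appears, for the Gaussian, in \cite{DKS17}.

\section{Application}

We specialize to the three targets for which constants are computed in \cite{LS11}.

\begin{corollary}\label{cor:exact}
Let $n=\lfloor k/2\rfloor$.
\begin{enumerate}[1.]
\item For the standard Gaussian, all $k\ge1$ and all $x\in\R$,
$$\kappa(\phi,k;x)=\frac12\Big(\sum_{j=0}^n\frac{H_j(x)^2}{j!}\Big)^{-1/2},\qquad
\kappa_2(\phi,k)=\frac12\prod_{j=1}^{\lfloor k/4\rfloor}\sqrt{\frac{2j}{2j+1}}.$$
In particular $\kappa_2(\phi,k)\sim\frac12(\pi/k)^{1/4}$ as $k\to\infty$.

\item For $p$ proportional to $e^{-x^4/12}$, all $k\ge5$ and all $x\in\R$, we have $\kappa(p,k;x)=\frac12\sqrt{\lambda_n(x)}$.

\item For the rate-one exponential and all $k\ge0$,
$$\lim_{x\downarrow0}\kappa(p,k;x)=\sqrt{\lambda_n(0)}=\frac1{\sqrt{n+1}}.$$
\end{enumerate}
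\end{corollary}

\begin{proof}
The pointwise formulas in the first two items are Theorem \ref{th:point}(3) with $d=1$ and $d=3$. For the Gaussian put $K_n=\sum_{j\le n}H_j^2/j!$. The relations $H_j'=jH_{j-1}$ and $H_{j+1}+jH_{j-1}=xH_j$ give
$$K_0'=0,\qquad K_1'=2x,\qquad K_{j+1}'-K_{j-1}'=2xH_j^2/j!\quad(j\ge1).$$
So $K_n$ is smallest at $0$. The value of $\kappa_2$ follows from Example \ref{ex:chr}, and its asymptotic form from Wallis' formula.

For the exponential, $P_j(0)^2=1$ for all $j$, and Theorem \ref{th:point}(1) bounds the upper limit. For the lower limit take $x=0$ in \eqref{eq:atom}. The operator $A$ is then positive definite, since $\langle AT,T\rangle=\E_p[XT(X)^2]$. Hence $\mu$ is supported in $S$, and the construction \eqref{eq:constr} applies with its narrow term placed at $0$. Only half of that term lies in $S$, so its normalization doubles $q(0^+)$ to leading order and leaves the bound on $\J(p,q)$ unchanged. Each $q$ so obtained satisfies $\liminf_{x\downarrow0}\kappa(p,k;x)\ge|q(0^+)-1|/\sqrt{\J(p,q)}$. The lower limit is therefore at least $\sqrt\beta$ for every $\beta<\lambda_n(0)$.
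\end{proof}

Thus, for each $k\ge1$, neither the factor $1$ in Theorem \ref{th:point}(1) nor the factor $\frac12$ in Theorem \ref{th:point}(2) can be improved over the class of log-concave targets. In Shimizu's setting of mean zero and variance one, that is for $q\in\mathcal Q_2(\phi)$, we obtain
\begin{equation}\label{eq:std}
|q(x)-\phi(x)|\le\frac{\sqrt{\J(\phi,q)}}{2\sqrt{1+x^2}},
\end{equation}
with the best possible coefficient at every $x$. Matching the third moment brings no gain. Matching the fourth as well replaces the denominator by $\sqrt{2(3+x^4)}$.

We end by comparing our bounds with earlier ones. For standardized densities, the uniform constant in \cite{S75} and \cite{JB04} is $1+\sqrt{6/\pi}$. Ley and Swan \cite{LS11,LS13} lowered it to $1$, without moment conditions, for the exponential and power exponential targets. The case $k=0$ of Theorem \ref{th:point}(1) contains this bound. The $L^1$ constant is bounded through the Poincar\'e constant in \cite{GLWY09}. None of these bounds decreases with $k$. Gilboa and Peled \cite{GP14} proved a differential form of (F3) for regular weights on a bounded interval. Their result concerns the derivative of the extremal distribution bound, and does not compare two densities.

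Closer to Theorem \ref{th:L1} are the weighted Jackson inequalities of Freud, Levin and Lubinsky, and the recent ones of Bizeul and Klartag (see \cite{BK25,BK26} and the accounts given there). These bound $\E_p[g^2]$ by a small multiple of $\E_p[(g')^2]$ when $g$ is orthogonal to $\mathcal P_k$, and so control infinitesimal perturbations $q=(1+\varepsilon g)p$. They do not apply to $\sqrt{q/p}$, which inherits no orthogonality from the moment conditions. For the Laplace density no such inequality holds with a constant tending to zero \cite{BK25}, although $\kappa_1(p,k)$ does tend to zero by the next result.

\begin{corollary}
For $k\ge4$, up to positive factors depending only on the target, the best constants are as follows.
$$\begin{array}{lcc}
\text{Target}&\kappa_1(p,k)&\kappa_2(p,k)\\[2pt]\hline\\[-9pt]
\text{Gaussian, exponential}&k^{-1/2}&k^{-1/4}\\
\text{proportional to }e^{-x^4/12}&k^{-3/4}&k^{-3/8}\\
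\text{uniform, semicircle}&k^{-1}&k^{-1/2}\\
\text{Laplace}&(\log k)^{-1}&(\log k)^{-1/2}
\end{array}$$
\end{corollary}

\begin{proof}
By Theorems \ref{th:L1} and \ref{th:point}(4), both $\kappa_1(p,k)/\sigma$ and $\kappa_2(p,k)^2$ are comparable to the value of $\lambda_n$ at the mean. These values are listed in Example \ref{ex:chr}.
\end{proof}

\end{document}
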